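# Approximate CP decomposition of threshold tables: sharp rank bounds in the real domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A CP decomposition of a conditional probability table makes inference efficient when it has few terms. Vomlel and Tichavský showed that exact symmetric decompositions of threshold and exactly ℓ-out-of-k tables need, apart from border cases, linearly many terms in both the real and the complex domain. We drop the symmetry requirement and allow an error ε in every entry. Let m = min{ℓ, k−ℓ} ≥ 1. For 0 < ε ≤ 1/200, the least number of real terms is (1+o(1))m as m grows. For all 0 < ε < 1/2 we determine this number up to absolute constant factors. In contrast, for fixed ε, a number of complex terms polylogarithmic in m suffices. The main tool is a Bernstein-type inequality for arbitrary real tensors of low rank with binary indices. For fixed ε, we also determine the order of the real approximate rank of noisy-threshold tables with k/4 ≤ ℓ ≤ 3k/4 and mutually comparable flip probabilities of at most 1/8.

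**Keywords:** Bayesian networks, Noisy-threshold models, CP tensor decomposition, Approximate rank, Bernstein inequality

## 1. Introduction

In a Bayesian network, a variable with k binary parents has a conditional probability table (CPT) of size exponential in k. Díez and Galán [1] avoided this cost for noisy-max models by adding one auxiliary variable. Savicky and Vomlel [2] observed that the least number of states of such a variable is a tensor rank.

Vomlel and Tichavský [3] studied the tensors $\mathcal S(\ell,k)$ and $\mathcal T(\ell,k)$ of the exactly ℓ-out-of-k and threshold functions. They proved that the real symmetric rank of $\mathcal S(\ell,k)$ is $k$ for $2\le\ell\le k-2$, and that the real symmetric rank of $\mathcal T(\ell,k)$ is at least $k-1$ for $3\le \ell\le k-2$. In these ranges both complex symmetric ranks equal $\max\{\ell+1,k-\ell+1\}$. Exact decompositions without symmetry are treated by Chen et al. [4] for $\mathcal S(\ell,k)$ in the complex domain, and by Nie and Ye [5] and Li [6] for the wider class of Hankel tensors.

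The entries of a CPT are seldom known exactly, and the exact bounds do not survive perturbation. Vomlel [7] approximated $\mathcal S(\ell,k)$ arbitrarily well with $\min\{\ell,k-\ell\}+1$ terms, and such approximations were used for inference in [8]. One may hope that a fixed tolerance permits far fewer terms.

We show that the answer depends on the domain. In the real domain, the construction of [7] stays asymptotically optimal even if the terms are nonsymmetric and every entry may be wrong by $1/200$. In the complex domain, polylogarithmically many terms suffice. The complex bounds adapt known arguments for matrices [9, 10], and the real bounds are the main contribution. Lower bounds obtained by reshaping a tensor into a matrix apply, up to a factor of two, in both domains, so they cannot give the real bounds.

Sections 2 and 3 contain definitions and elementary constructions. Section 4 states the main results, and Section 5 treats noisy inputs. The longer proofs are in the appendices.

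## 2. Approximate decomposition of conditional probability tables

For an observed value $y$, the table $P(y\mid X_1,\dots,X_k)$ with binary parents is a tensor $\mathcal A:\{0,1\}^k\to\mathbb R$. We write $|x|=x_1+\dots+x_k$ and $\|\mathcal A\|_\infty=\max_x|\mathcal A(x)|$. The rank over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is the least $r$ in a decomposition

$$\mathcal A=\sum_{j=1}^r b_j\,\boldsymbol a_{1j}\otimes\dots\otimes\boldsymbol a_{kj},\qquad b_j\in\mathbb F,\ \boldsymbol a_{ij}\in\mathbb F^2 .$$

**Definition 1.** The *ε-rank* $\operatorname{rank}^{\mathbb F}_\varepsilon(\mathcal A)$ is the least rank over $\mathbb F$ of a tensor $\mathcal B$ with $\|\mathcal A-\mathcal B\|_\infty\le\varepsilon$.

Neither $\mathcal B$ nor its terms need be symmetric, and the amplitudes $b_j$ may be arbitrarily large. The condition says that replacing $\mathcal A$ by $\mathcal B$ changes $P(y)$ by at most ε for every distribution of the parents.

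The rank does not increase when we fix a variable, force several variables to be equal, or apply a linear map to one variable. We use these facts without further comment.

**Definition 2.** The *level mean* $\overline{\mathcal B}(s)$ is the average of $\mathcal B(x)$ over all $x$ with $|x|=s$.

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Constants are absolute unless stated otherwise. Logarithms are natural, and $\mathrm i=\sqrt{-1}$.

## 3. Tensors of counting functions

Let $\delta(p)$ be 1 if $p$ is true and 0 otherwise.

**Definition 3.** For $1\le\ell\le k-1$, put

$$\mathcal S(\ell,k)(x)=\delta(|x|=\ell),\qquad \mathcal T(\ell,k)(x)=\delta(|x|\ge\ell),\qquad m=\min\{\ell,k-\ell\}.$$

Note that $(1,a)^{\otimes k}$ has entries $a^{|x|}$.

**Example 1.** For $0<t\le1$, the tensor $t^{-1}(1,t)^{\otimes k}-t^{-1}(1,0)^{\otimes k}$ is within $t$ of $\mathcal S(1,k)$, although the symmetric rank of $\mathcal S(1,k)$ is $k$.

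The next lemma is the standard extension of this example; compare [7].

**Lemma 1.** *A real tensor $g(|x|)$ is a limit of real tensors of rank at most $n+1$ in each of the following cases: $g$ vanishes for $s>n$; $g$ vanishes for $s<k-n$; $g$ is a polynomial of degree at most $n$.*

*Proof.* Fix distinct reals $a_0,\dots,a_n$. For each $l\le n$, solve the Vandermonde system $\sum_j b_{jl}a_j^s=\delta(s=l)$, $0\le s\le n$. Then

$$t^{-l}\sum_j b_{jl}(1,ta_j)^{\otimes k}\to\delta(|x|=l)\qquad(t\to0).$$

The vectors do not depend on $l$, so linear combinations give the first case. Swapping 0 and 1 gives the second. For the third, expand $g\big((e^{t|x|}-1)/t\big)$ in powers of $e^{t|x|}$ and let $t\to0$. □

Apply the lemma to $\mathcal S$, to $\mathcal T$, and to $(1,1)^{\otimes k}-\mathcal T$. For every $\varepsilon>0$ we get

$$\operatorname{rank}^{\mathbb R}_\varepsilon\mathcal S(\ell,k)\le m+1,\qquad \operatorname{rank}^{\mathbb R}_\varepsilon\mathcal T(\ell,k)\le m+1. \tag{1}$$

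*Remark.* We will use two reductions.

- For lower bounds, fixing $\ell-m$ variables to 1 and $k-\ell-m$ variables to 0 leaves $\mathcal S(m,2m)$ or $\mathcal T(m,2m)$.
- For upper bounds, swapping 0 and 1 turns $\mathcal S(\ell,k)$ into $\mathcal S(k-\ell,k)$, and $\mathcal T(\ell,k)$ into $1-\delta(|x|\ge k-\ell+1)$. At the cost of one term, we may therefore assume $\ell\in\{m,m+1\}$.

## 4. Approximate CP decompositions

### 4.1. Approximation in the real domain

**Proposition 1.** *Let $1\le\ell\le k-1$ and $m=\min\{\ell,k-\ell\}$.*

*(A) If $0<\varepsilon\le1/200$ and $\mathcal A$ is $\mathcal S(\ell,k)$ or $\mathcal T(\ell,k)$, then*

$$m-C\sqrt{m\log(2m)}\ \le\ \operatorname{rank}^{\mathbb R}_\varepsilon(\mathcal A)\ \le\ m+1 .$$

*(B) If $0<\varepsilon<1/2$ and $\gamma=1-2\varepsilon$, then, with constants independent of $k$, $\ell$ and $\varepsilon$,*

$$\operatorname{rank}^{\mathbb R}_\varepsilon\mathcal S(\ell,k)\asymp1+\sqrt\gamma\,m,\qquad \operatorname{rank}^{\mathbb R}_\varepsilon\mathcal T(\ell,k)\asymp1+\gamma m .$$

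Part (A) is proved in Appendix C, and the upper bounds of part (B) in Appendix D. The lower bounds of part (B) follow from the next inequality, which is proved in Appendix B.

**Proposition 2.** *Let $\mathcal B:\{0,1\}^k\to\mathbb R$ have real rank at most $r$. Let $2\le s\le k-2$ and $\mu=\min\{s,k-s\}$. Then*

$$|\overline{\mathcal B}(s+2)-\overline{\mathcal B}(s-2)|\le C\,\frac r\mu\,\|\mathcal B\|_\infty, \tag{2}$$

$$|\overline{\mathcal B}(s+2)-2\overline{\mathcal B}(s)+\overline{\mathcal B}(s-2)|\le C\Big(\frac r\mu\Big)^2\|\mathcal B\|_\infty. \tag{3}$$

Even steps are necessary, because $(-1)^{|x|}$ has rank one.

*Proof of the lower bounds in Proposition 1(B).* Any ε-approximation $\mathcal B$ has rank $r\ge1$ and satisfies $\|\mathcal B\|_\infty\le3/2$. This settles $m=1$. For $m\ge2$, take $s=\ell$. For $\mathcal T$ the left side of (2) is at least $\gamma$, so $r\ge c\gamma m$. For $\mathcal S$ the left side of (3) is at least $2\gamma$, so $r\ge c\sqrt\gamma\,m$. □

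The same inequality covers every symmetric Boolean function.

**Corollary 1.** *Let $g:\{0,\dots,k\}\to\{0,1\}$. Let $\mu$ be the largest value of $\min\{s,k-s\}$ over those $1\le s\le k-1$ with $g(s-1)\ne g(s+1)$, and let $\mu=0$ if there is no such $s$. For $0<\varepsilon<1/2$,*

$$c(1-2\varepsilon)\mu\le\operatorname{rank}^{\mathbb R}_\varepsilon\big(g(|x|)\big)\le2\mu+2 .$$

*Proof.* For $\mu\le s\le k-\mu$ we have $g(s)=\alpha+\beta(-1)^s$ with suitable $\alpha,\beta$. By Lemma 1, the correction at each end costs at most $\mu$ terms.

The lower bound is trivial for $\mu\le2$. Otherwise, let $s$ attain $\mu$, and apply (2) and (3) at $s-1$ to an ε-approximation of rank $r$. This gives

$$1-2\varepsilon\le|\overline{\mathcal B}(s+1)-\overline{\mathcal B}(s-1)|\le C\big(r/\mu+(r/\mu)^2\big),$$

which implies the claim. □

### 4.2. Approximation in the complex domain

**Proposition 3.** *Let $1\le\ell\le k-1$, $0<\varepsilon<1/2$ and $L=\log(m+1)$. With constants depending only on $\varepsilon$:*

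*(A) $\operatorname{rank}^{\mathbb C}_\varepsilon\mathcal S(\ell,k)\asymp L$;*

*(B) $cL^2\le\operatorname{rank}^{\mathbb C}_\varepsilon\mathcal T(\ell,k)\le CL^3$.*

*The upper bounds hold with symmetric decompositions.*

These orders are familiar from the identity and triangular matrices [9, 10]. Appendix E transfers the arguments to our tensors.

**Example 2.** Let $k$ be even and $\varepsilon=1/200$. The exact symmetric ranks of $\mathcal S(k/2,k)$ are $k$ in the real domain and $k/2+1$ in the complex domain. Its ε-ranks are $(1/2+o(1))k$ and $\Theta(\log k)$, respectively.

*Remark.* The ratio in Example 2 is within a factor $O(\log k)$ of the largest possible. Indeed, a complex rank-one tensor is the value at $t=\mathrm i$ of $\bigotimes_i(\boldsymbol a_i+t\boldsymbol a_i')$ for some real vectors $\boldsymbol a_i,\boldsymbol a_i'$. By interpolation at $k+1$ real values of $t$, its real part has real rank at most $k+1$.

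### 4.3. Relationship to approximation by polynomials

Paturi [11] determined the approximate degree of symmetric Boolean functions by combining symmetrization with Bernstein–Markov inequalities. Corollary 1 is a counterpart for real tensor rank. Its parameter $\mu$ is essentially the one that governs the Fourier-spectral measures of symmetric functions [12]. Proposition 2 is a discrete analogue of the Bernstein inequality of Borwein and Erdélyi [13] for sums of real exponentials in one variable. Such sums correspond to symmetric terms.

Symmetrization cannot be used here, because it can increase rank. For example, the indicator of a single point of weight $\ell$ has rank one, and its symmetrization is a multiple of $\mathcal S(\ell,k)$.

We use instead an orthogonal version of the substitution method of algebraic complexity theory [14]. The starting point is that $(1,\mathrm i)/\sqrt2$ has squared overlap $1/2$ with every real unit vector. The same fact underlies known differences between real and complex tensor norms [15].

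## 5. Approximate CP decomposition of noisy-threshold tensors

Let $X_i'$ be obtained from $X_i$ by independent noise. The noisy-threshold tensor is

$$\mathcal N(x)=P(X_1'+\dots+X_k'\ge\ell\mid X=x).$$

**Proposition 4.** *Let $0<\varepsilon<1/2$, $0<\eta\le1$, $0\le\nu\le1/8$ and $k/4\le\ell\le3k/4$. Suppose that all $2k$ flip probabilities $P(X_i'\ne x_i\mid X_i=x_i)$ lie in $[\eta\nu,\nu]$. Then, with constants depending only on $\varepsilon$ and $\eta$,*

$$\operatorname{rank}^{\mathbb R}_\varepsilon(\mathcal N)\asymp\frac{k}{1+\sqrt{\nu k}},\qquad \operatorname{rank}^{\mathbb C}_\varepsilon(\mathcal N)\le C\log^3k .$$

The proof is in Appendix F. Under these assumptions, a fixed positive noise level lowers the real ε-rank to order $\sqrt k$ and no further.

## 6. Conclusions

We determined the real ε-rank of threshold and exactly ℓ-out-of-k tensors up to absolute factors for all $0<\varepsilon<1/2$, and with the sharp leading constant for $\varepsilon\le1/200$. Complex terms were recommended in [3] for their numerical stability. Once a fixed error is tolerated, they also reduce the size of the auxiliary variable from linear to polylogarithmic in $m$.

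The constants have not been optimized. We have not shown that the real ε-rank equals $m+1$ exactly for a fixed small ε, and we have not closed the gap in Proposition 3(B).

## Appendix A. Fourier bounds for real tensors

Let $\mathcal B$ be a real tensor of order $2b$. Put $p_n=4^{-b}\binom{2b}{b+n}$, so that $p_n\le p_0$ and $p_0\ge1/(2\sqrt b)$. Define

$$F(\theta)=4^{-b}\sum_x\mathcal B(x)e^{\mathrm i\theta(|x|-b)}=\sum_{|n|\le b}p_n\overline{\mathcal B}(b+n)e^{\mathrm in\theta}.$$

If $\varphi(\theta)=\sum_n\varphi_ne^{-\mathrm in\theta}$ with $\sum|\varphi_n|<\infty$, then

$$\frac1{2\pi p_0}\int_{-\pi}^{\pi}F\varphi\,d\theta=\sum_{|n|\le b}\varphi_n\frac{p_n}{p_0}\overline{\mathcal B}(b+n). \tag{A.1}$$

Let $\boldsymbol z=(1,e^{\mathrm i\theta})/\sqrt2$. For a real subspace $V$, let $P_V$ be the orthogonal projection onto its complex span. If $\mathcal B\in V$, the Cauchy–Schwarz inequality and $\|\mathcal B\|_2\le2^b\|\mathcal B\|_\infty$ give

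$$|F(\theta)|\le\|\mathcal B\|_\infty\,\|P_V\boldsymbol z^{\otimes2b}\|_2. \tag{A.2}$$

For $\boldsymbol a=(\cos\alpha,\sin\alpha)$ and $\boldsymbol a^\perp=(-\sin\alpha,\cos\alpha)$, we have

$$|\langle\boldsymbol a^\perp,\boldsymbol z\rangle|^2=1-|\langle\boldsymbol a,\boldsymbol z\rangle|^2=\tfrac12(1-\cos\theta\sin2\alpha). \tag{A.3}$$

**Lemma 2.** *Let $V$ be spanned by $r$ real rank-one tensors of order $k$, and let $\lambda=(1-|\cos\theta|)/2$. Then $\|P_V\boldsymbol z^{\otimes k}\|_2^2\le2^r(1-\lambda/2)^k$.*

*Proof.* We use induction on $k$. The cases $k=0$ and $r=0$ are trivial. Let $\boldsymbol a$ be the normalized first factor of the first tensor. Delete the first factor from every tensor. Let $V'$ be the span of all the shortened tensors, and $V''$ the span of all but the first. Then

$$V\subseteq(\boldsymbol a\otimes V')\oplus(\boldsymbol a^\perp\otimes V''),$$

and the sum is orthogonal. By (A.3), $t=|\langle\boldsymbol a^\perp,\boldsymbol z\rangle|^2\ge\lambda$. Hence

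$$\|P_V\boldsymbol z^{\otimes k}\|_2^2\le\big((1-t)2^r+t2^{r-1}\big)(1-\lambda/2)^{k-1}\le2^r(1-\lambda/2)^k.\qquad\square$$

**Lemma 3.** *Fix $j\ge1$ and reals $d_{-4},\dots,d_4$ with $\sum_nd_nn^a=0$ for all integers $0\le a<j$. If $\mathcal B$ has order $2b\ge16$ and real rank at most $r$, where $r\ge1$, then*

$$\Big|\sum_nd_n\overline{\mathcal B}(b+2n)\Big|\le C(r/b)^{j/2}\|\mathcal B\|_\infty,$$

*where $C$ depends only on $j$ and the $d_n$.*

*Proof.* Assume $\|\mathcal B\|_\infty\le1$ and put $\theta_0=\sqrt{10r/b}$. The claim is trivial if $\theta_0>1/2$, so let $\theta_0\le1/2$. Then $b\ge40$.

Let $\vartheta$ be the distance from $\theta$ to $\pi\mathbb Z$. Since $\lambda=\sin^2(\vartheta/2)\ge\vartheta^2/5$, Lemma 2 and (A.2) give

$$|F(\theta)|\le e^{r/2-b\vartheta^2/10}\le e^{-b\vartheta^2/20}\qquad\text{for }\vartheta\ge\theta_0. \tag{A.4}$$

The sum to be bounded is the value of (A.1) for the test function

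$$D(\theta)=\sum_nd_n\frac{p_0}{p_{2n}}e^{-2\mathrm in\theta}.$$

We first estimate $D$. By telescoping, $p_0/p_{2n}=W(n)$ for $|n|\le4$, where

$$W(\zeta)=\prod_{t=b+1}^\infty(1-4\zeta^2/t^2)^{-1}.$$

On $|\zeta|\le\sqrt b$, this function is analytic and bounded by $e^8$. For complex $\theta$ with $|\theta|\le2$, put $R=(|\theta|+b^{-1/2})^{-1}$. Then $|W(\zeta)e^{-2\mathrm i\zeta\theta}|\le e^{10}$ on $|\zeta|\le R$. If $R\ge8$, Cauchy's estimates show that on $|\zeta|\le4$ this function differs from its Taylor polynomial of degree $j-1$ by at most $CR^{-j}$. The $d_n$ annihilate that polynomial, so

$$|D(\theta)|\le C(|\theta|+b^{-1/2})^j\qquad(\theta\in\mathbb C,\ |\theta|\le2). \tag{A.5}$$

If $R<8$, then (A.5) follows from $|D(\theta)|\le C$. Applying Cauchy's estimates to (A.5) gives $|D^{(a)}(\theta)|\le C\theta_0^{j-a}$ for $|\theta|\le2\theta_0$ and $a=0,1,2$.

Fix a smooth function $0\le\chi\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\varphi$ be the π-periodic function equal to $\chi(\theta/\theta_0)D(\theta)$ on $[-\pi/2,\pi/2]$. Estimating its Fourier coefficients directly, and also after two integrations by parts, gives

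$$|\varphi_n|\le C\theta_0^{j+1}\min\{1,(n\theta_0)^{-2}\}.$$

So the contribution of $\varphi$ to (A.1) is at most $\sum|\varphi_n|\le C\theta_0^j$.

The π-periodic function $D-\varphi$ vanishes for $\vartheta\le\theta_0$ and is bounded by $C\vartheta^j$ elsewhere. By (A.4), its contribution is at most

$$C\sqrt b\int_0^\infty\vartheta^je^{-b\vartheta^2/20}\,d\vartheta\le Cb^{-j/2}.\qquad\square$$

## Appendix B. Proof of Proposition 2

*Proof.* Assume $\|\mathcal B\|_\infty\le1$, $r\ge1$ and $\mu\ge8r$, since the other cases are trivial. Let $H$ be the largest power of two not exceeding $\mu/(8r)$. Put $G(n)=\overline{\mathcal B}(s+2n)$.

For an integer $1\le h\le H$, let $b=\lfloor\mu/h\rfloor$. Then $b\ge8$ and $r/b\le h/H$. Permute the variables uniformly at random. Form $2b$ blocks of $h$ variables, and force the variables within each block to be equal. Fix $s-bh$ of the other variables to 1 and the remaining $k-s-bh$ to 0.

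The resulting tensor has order $2b$, rank at most $r$, and entries in $[-1,1]$. Its expected level mean at $b+2n$ is $G(nh)$. For coefficients as in Lemma 3, it follows that

$$\Big|\sum_nd_nG(nh)\Big|\le C(h/H)^{j/2}. \tag{B.1}$$

We now pass from high-order to low-order differences, as in Marchaud's inequality [16]. Define

$$D_1(h)=G(h)-G(-h),\qquad D_2(h)=G(h)-2G(0)+G(-h),$$

$$D_4(h)=D_2(2h)-4D_2(h).$$

The expression $D_1(2h)-2D_1(h)$ vanishes when $G$ is a polynomial of degree below 3. The expression $D_4(2h)-16D_4(h)$ vanishes for degree below 6. By (B.1),

$$|D_1(2h)-2D_1(h)|\le C(h/H)^{3/2},\qquad|D_4(2h)-16D_4(h)|\le C(h/H)^3.$$

Let $h$ run over powers of two up to $H$. Suppose that $|D(H)|\le C$ and $|D(2h)-2^aD(h)|\le C(h/H)^\beta$, with fixed $a\ne\beta$. Iteration gives

$$|D(h)|\le C(h/H)^a+C\sum_{t\ge0:\,2^th<H}2^{-at}(2^th/H)^\beta\le C(h/H)^{\min\{a,\beta\}}.$$

Thus $|D_1(h)|\le Ch/H$ and $|D_4(h)|\le C(h/H)^3$. The latter is the hypothesis for $D_2$ with $a=2$ and $\beta=3$, so $|D_2(h)|\le C(h/H)^2$. Taking $h=1$ and using $1/H\le16r/\mu$ proves (2) and (3). □

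## Appendix C. Proof of part (A) of Proposition 1

*Proof.* The upper bound is (1). For the lower bound, it suffices to treat $\mathcal S(m,2m)$ with error $1/100$ and large $m$. Indeed, small $m$ are absorbed by $C$, and general $\mathcal S(\ell,k)$ reduces to this case by Section 3. For $\mathcal T(\ell,k)$, subtracting the two slices in one variable gives $\mathcal S(\ell-1,k-1)$. This at most doubles the error and lowers $m$ by at most one.

Suppose, for a contradiction, that

$$\mathcal B=\sum_{j=1}^rb_j\bigotimes_{i=1}^{2m}\boldsymbol a_{ij},\qquad\boldsymbol a_{ij}=(\cos\alpha_{ij},\sin\alpha_{ij}),$$

is within $1/100$ of $\mathcal S(m,2m)$, where $1\le r\le m-C_0\sqrt{m\log m}$ and $C_0$ is a large constant. We will show that $F$, defined with $b=m$, is small on an interval of fixed length. To do so, we refine Lemma 2 by removing two variables at a time.

**Step 1: an interval and weights for the terms.** Put $u_{ij}=\sin2\alpha_{ij}$. Let $u_j$ be its mean over $i$. Let $\bar u$ and $u^*$ be the mean and a median of $u_1,\dots,u_r$, and put $v_j=u_j-u^*$.

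Order the terms alternately from the lower and the upper half, so that $v_jv_{j+1}\le0$. Choose auxiliary unit vectors $\boldsymbol a_{i,r+1}$ with $u_{i,r+1}=u^*$ for all $i$, so that $v_{r+1}=0$. Then

$$(u_j-u_{j+1})^2\ge v_j^2+v_{j+1}^2\qquad(1\le j\le r). \tag{C.1}$$

Let $I=[\pi/2,\pi/2+0.13]$ if $\bar u\ge0$, and $I=[\pi/2-0.13,\pi/2]$ otherwise. Fix $\theta\in I$ and put $\kappa=\cos\theta$. Then $|\kappa|\le0.13$ and $\kappa\bar u\le0$. For $j\le r+1$, define

$$\lambda_{ij}=\frac{1-\kappa u_{ij}}2,\qquad\lambda_j=\frac{1-\kappa u_j}2,\qquad\tau_j=\frac1{\lambda_j}-0.04\,v_j^2.$$

All the $\lambda$'s lie in $[0.435,0.565]$, and $1\le\tau_j\le3$. The mean $\bar\lambda$ of $\lambda_1,\dots,\lambda_r$ is at least $1/2$. Therefore

$$\sum_{j\le r}\frac1{\lambda_j}=\frac r{\bar\lambda}+\sum_{j\le r}\frac{(\lambda_j-\bar\lambda)^2}{\bar\lambda^2\lambda_j}\le2r+\frac{0.13^2}{0.435}\sum_{j\le r}(u_j-\bar u)^2\le2r+0.04\sum_{j\le r}v_j^2 .$$

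That is,

$$\tau_1+\dots+\tau_r\le2r. \tag{C.2}$$

**Step 2: a Markov chain.** For distinct variables $i,i'$ and $j\le r$, split $\mathbb R^2\otimes\mathbb R^2$ orthogonally as $H_0\oplus H_1\oplus H_2$. Here $H_0$ is spanned by $\boldsymbol a_{ij}\otimes\boldsymbol a_{i'j}$, and $H_0\oplus H_1$ is spanned by this vector and $\boldsymbol a_{i,j+1}\otimes\boldsymbol a_{i',j+1}$. The numbers $q_a=\|P_{H_a}(\boldsymbol z\otimes\boldsymbol z)\|_2^2$, $a=0,1,2$, sum to 1.

Arrange the variables in $m$ successive pairs, and start a chain at $J_0=1$. From a state $j\le r$, it moves to $j+a$ with probability $q_a$, computed for the next pair. States above $r$ are absorbing.

Let $V_{t,j}$ be the span of the rank-one tensors numbered $j,\dots,r$ after the first $t$ pairs of factors are deleted. It is zero for $j>r$. By construction,

$$V_{t,j}\subseteq\bigoplus_{a=0}^2H_a\otimes V_{t+1,j+a}\qquad(j\le r).$$

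Backward induction on $t$ shows that $\|P_{V_{t,j}}\boldsymbol z^{\otimes2(m-t)}\|_2^2$ is at most the probability that the chain started at $j$ at time $t$ is never absorbed. In particular,

$$\|P_{V_{0,1}}\boldsymbol z^{\otimes2m}\|_2^2\le P(J_m\le r). \tag{C.3}$$

The left side does not depend on the arrangement of the variables. We may therefore take the arrangement to be uniformly random.

**Step 3: the transition probabilities.** By (A.3), $q_0=(1-\lambda_{ij})(1-\lambda_{i'j})$. The space $H_2$ contains the unit vectors

$$\boldsymbol e=\boldsymbol a_{ij}^\perp\otimes\boldsymbol a_{i',j+1}^\perp,\qquad\boldsymbol e'=\boldsymbol a_{i,j+1}^\perp\otimes\boldsymbol a_{i'j}^\perp.$$

Put $\Delta_i=\alpha_{ij}-\alpha_{i,j+1}$ and $g_i=u_{ij}-u_{i,j+1}$. Since $|g_i|\le2|\sin\Delta_i|$,

$$|\langle\boldsymbol e,\boldsymbol e'\rangle|=|\cos\Delta_i\cos\Delta_{i'}|\le1-(g_i^2+g_{i'}^2)/8.$$

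The Gram matrix of $\boldsymbol e,\boldsymbol e'$ has norm $1+|\langle\boldsymbol e,\boldsymbol e'\rangle|$. Using $1/(2-x)\ge1/2+x/4$ for $0\le x\le1$, we obtain

$$q_2\ge\frac{\lambda_{ij}\lambda_{i',j+1}+\lambda_{i,j+1}\lambda_{i'j}}{1+|\langle\boldsymbol e,\boldsymbol e'\rangle|}\ge\frac{\lambda_{ij}\lambda_{i',j+1}+\lambda_{i,j+1}\lambda_{i'j}}2+\frac{0.435^2}{16}(g_i^2+g_{i'}^2). \tag{C.4}$$

**Step 4: the chain is absorbed with high probability.** At time $t<m$, the unused variables form a uniformly random set of size $n_t=2(m-t)$. Put $\delta_t=\sqrt{10\log m/n_t}$. Call $t$ *good* if, for every $j$, the mean of $u_{ij}$ over this set is within $\delta_t$ of $u_j$.

By Hoeffding's inequality for sampling without replacement [17], each of these conditions fails with probability at most $2e^{-n_t\delta_t^2/2}=2m^{-5}$. Hence all times are good except with probability at most $2m^{-3}$.

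Condition on the history up to a good time $t$ with $J_t=j\le r$. The next pair is uniform among pairs of distinct unused variables. Its law is within total variation distance $1/n_t\le\delta_t$ of two independent draws. Step 3, the inequality $\mathbb Eg_i^2\ge(\mathbb Eg_i)^2$, and (C.1) give

$$\mathbb Eq_0=(1-\lambda_j)^2+O(\delta_t),\qquad\mathbb Eq_2\ge\lambda_j\lambda_{j+1}+\frac{0.435^2}8(v_j^2+v_{j+1}^2)-C\delta_t.$$

Let $Y_t=\sum_{j<J_t}\tau_j$. Its conditional expected increment is

$$\begin{aligned}\tau_j(1-\mathbb Eq_0)+\tau_{j+1}\mathbb Eq_2&\ge\frac{1-\mathbb Eq_0}{\lambda_j}+\frac{\mathbb Eq_2}{\lambda_{j+1}}-0.04(v_j^2+v_{j+1}^2)\\&\ge(2-\lambda_j)+\lambda_j+\Big(\frac{0.435^2}{8\cdot0.565}-0.04\Big)(v_j^2+v_{j+1}^2)-C\delta_t\\&\ge2-C\delta_t .\end{aligned}$$

The increments lie in $[0,6]$. By the Azuma–Hoeffding inequality, $Y_m$ falls more than $12\sqrt{m\log m}$ below the sum of the conditional expected increments with probability at most $m^{-2}$. Also, $\sum_t\delta_t\le C\sqrt{m\log m}$.

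Outside the two exceptional events, $J_m\le r$ would imply, by (C.2),

$$2m-C\sqrt{m\log m}\le Y_m\le2r.$$

This is impossible if $C_0$ is large enough. Hence $P(J_m\le r)\le2m^{-2}$. By (C.3) and (A.2), $|F(\theta)|\le2/m$ for all $\theta\in I$.

**Step 5: the contradiction.** Let $\theta_1$ be the midpoint of $I$, and let $w=0.065$ be its half-length. Let $\varphi$ be the $2\pi$-periodic triangular function with base $I$ and height $2\pi/w$. Its mean is $\varphi_0=1$, and

$$\varphi_n=e^{\mathrm in\theta_1}\Big(\frac{\sin(nw/2)}{nw/2}\Big)^2,\qquad\sum_n|\varphi_n|=\varphi(\theta_1)=\frac{2\pi}w<97.$$

Since $|\overline{\mathcal B}(m+n)-\delta(n=0)|\le1/100$, the right side of (A.1) has modulus at least $0.03$. The left side has modulus at most $4/\sqrt m$. This is a contradiction for large $m$. □

## Appendix D. The upper bounds in part (B) of Proposition 1

*Proof.* Assume $\ell\in\{m,m+1\}$. For odd $d\ge3$, the Fejér kernel

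$$K(\sin\phi)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^2=1-\frac2{d^2}\sum_{a,a'=1}^d\sin^2\big((a-a')\phi\big)$$

defines an even polynomial $K$ of degree $2d-2$. On $[-1,1]$,

$$0\le K(y)\le\min\{1,(dy)^{-2}\},\qquad c\min\{1,d^2y^2\}\le1-K(y)\le2d^2y^2.$$

To get the lower bound on $1-K$ when $d|y|\le2$, keep only the pairs with $|a-a'|\le d/2$ in the sum.

A polynomial of degree below $2d$ in $2^{-|x|/\ell}$ has real rank at most $2d$. Suppose that $d\le\ell$.

For $\mathcal S$, put $y(s)=1/2-2^{-s/\ell}$. Then $y(\ell)=0$, and $c/\ell\le|y(s)|\le1$ for the other integers $s\ge0$. So $K(y(s))$ equals 1 at $\ell$ and lies in $[0,1-g]$ elsewhere, where $g=cd^2/\ell^2$. The tensor $K(y(|x|))/(2-g)$ has error at most $1/2-g/4$.

For $\mathcal T$, put $y(s)=2^{-(\ell-1/2)/\ell}-2^{-s/\ell}$. At integers $s\ge0$, it has the sign of $s-\ell+1/2$ and satisfies $c/\ell\le|y(s)|\le1$. The polynomial $Q(y)=\int_0^yK\big/\int_0^1K$ is odd, increasing, and bounded by 1 on $[-1,1]$. Since $\int_0^1K\le2/d$ and $K\ge1/2$ on $[0,1/(2d)]$, we have $|Q(y(s))|\ge cd/\ell$. The tensor $(1+Q(y(|x|)))/2$ therefore has error at most $1/2-cd/\ell$.

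To reach error $\varepsilon=(1-\gamma)/2$, take an odd $d\ge3$ that is a sufficiently large multiple of $1+\sqrt\gamma\,\ell$ or of $1+\gamma\ell$, respectively. If this $d$ exceeds $\ell$, then (1) already gives at most $d$ terms. □

## Appendix E. Proof of Proposition 3

*Proof.* For the upper bounds, assume $\ell\in\{m,m+1\}$ and put $\zeta=e^{-1/\ell+\mathrm i\theta}$. For integers $s\ge0$,

$$\delta(s=\ell)=\int_{-\pi}^\pi\zeta^s\,\zeta^{-\ell}\,\frac{d\theta}{2\pi},\qquad\delta(s<\ell)=\int_{-\pi}^\pi\zeta^s\,\frac{\zeta^{1-\ell}}{1-\zeta}\,\frac{d\theta}{2\pi}.$$

Write either integral as $\int\zeta^sg(\theta)\,d\theta$, and let $\Lambda=\int|g|\ge1$. In the first case $\Lambda=e$. In the second, $|1-\zeta|\ge c(1/\ell+|\theta|)$ gives $\Lambda\le CL$.

Draw $\theta_1,\dots,\theta_r$ independently with density $|g|/\Lambda$, and let $\zeta_j$ be the corresponding points. The sum

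$$\frac\Lambda r\sum_{j=1}^r\frac{g(\theta_j)}{|g(\theta_j)|}\,\zeta_j^{\,s}$$

is an unbiased estimate of the integral. With $s=|x|$, it is a symmetric decomposition with $r$ terms.

For $s>\ell(1+\log(\Lambda/\varepsilon))$, the target is 0 and the estimate has modulus at most ε. For each remaining $s$, Hoeffding's inequality bounds the probability of an error above ε by $4e^{-r\varepsilon^2/(4\Lambda^2)}$. A union bound shows that $r=O_\varepsilon(\Lambda^2L)$ suffices. Finally, $\mathcal T=1-\delta(|x|<\ell)$.

For the lower bounds, pass to order $2m$ and threshold $m$. For $0\le a,a'\le m$, fix a configuration of weight $a$ on the first $m$ variables and one of weight $m-a'$ on the others. An ε-approximation of rank $r$ gives a matrix $M$ of rank at most $r$ with entries of modulus at most $3/2$. Put $\gamma=1-2\varepsilon$.

For $\mathcal S$, the matrix $M$ approximates the identity. Its rows are γ-separated in the maximum norm and lie in a space of real dimension at most $2r$. Comparing volumes gives $m+1\le(1+3/\gamma)^{2r}$.

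For $\mathcal T$, the matrix $M$ approximates $\delta(a\ge a')$. By Hilbert's inequality, the matrix with entries $1/(a-a')$ and zero diagonal has operator norm at most π. Duality with the trace norm gives

$$c\gamma mL\le\operatorname{Re}\sum_{a\ne a'}\frac{M_{aa'}}{a-a'}\le\pi\|M\|_{\rm tr}\le\pi\sqrt r\,\|M\|_F\le\tfrac32\pi\sqrt r\,(m+1).$$

Hence $r\ge c\gamma^2L^2$. □

## Appendix F. Proof of Proposition 4

*Proof.* The tensor $\mathcal N$ is obtained from $\mathcal T(\ell,k)$ by applying a stochastic matrix to each variable. This increases neither the rank nor the entrywise error, so the complex bound follows from Proposition 3.

Put $\sigma=\sqrt{\nu k}$. For every $x$, the conditional variance of $|X'|$ lies in $[\frac78\eta\sigma^2,\sigma^2]$.

**Upper bound.** Let $t=1+\lfloor\beta\sigma\rfloor$, where $0<\beta\le1$ is chosen below. Let $g$ equal 0 up to $\ell-t$, equal 1 from $\ell$ on, and be linear in between. It differs from $\delta(s\ge\ell)$ at no more than $\beta\sigma$ integers.

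A sum of independent Bernoulli variables with variance $v>0$ takes each value with probability at most $C/\sqrt v$. This follows by Fourier inversion, since its characteristic function is bounded in modulus by $e^{-2v\sin^2(\theta/2)}$. Hence, for small $\beta=\beta(\varepsilon,\eta)$, the tensor $\mathbb E[g(|X'|)\mid x]$ is within $\varepsilon/3$ of $\mathcal N$. If $\sigma=0$, the two tensors are equal.

Jackson's theorem [16] approximates a function with Lipschitz constant $1/t$ on $[0,k]$ within $Ck/(tn)$ by a polynomial of degree at most $n$. Choose $n=O(k/(\varepsilon t))$ so that this error is at most $\varepsilon/3$. Apply Lemma 1 to this polynomial with error $\varepsilon/3$, and then apply the noise matrices. This gives $\operatorname{rank}^{\mathbb R}_\varepsilon(\mathcal N)\le n+1\le Ck/(1+\sigma)$.

**Lower bound.** Markov's inequality gives $\mathcal N(1,\dots,1)\ge1/2$, so the ε-rank is at least 1. Fix $A\ge8$, depending only on ε, with $\varepsilon'=\varepsilon+16/A^2<1/2$. Put $h=\lceil A(1+\sigma)\rceil$. If $k/(8h)<3$, there is nothing more to prove. Otherwise, let $B=2n+1$ be the largest odd integer not exceeding $k/(8h)$.

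Changing $x_i$ from 0 to 1 raises the conditional mean of $|X'|$ by an amount in $[1-2\nu,1]$. Take $Bh$ variables, sort them by this amount, and deal them cyclically into $B$ blocks. By telescoping, the block totals lie in an interval $[w,w+2\nu]$ with $3h/4\le w\le h$.

Keep all blocks at 0, and switch the other variables from 0 to 1 one at a time. The mean rises in steps of at most 1, from at most $k/8$ to at least $(7/8)^2k>3k/4$. The value $\ell-Bw/2$ lies in $[3k/16,3k/4]$. We can therefore fix the other variables so that the mean is within 1 of it.

Now assign values $y\in\{0,1\}^B$ to the blocks. The mean differs from $\ell+(|y|-B/2)w$ by at most

$$1+2\nu B\le1+\sigma^2/(4h)\le h/8.$$

It is therefore at least $\ell+h/4$ when $|y|\ge n+1$, and at most $\ell-h/4$ otherwise. By Chebyshev's inequality, the restricted tensor is within $16\sigma^2/h^2\le16/A^2$ of $\mathcal T(n+1,2n+1)$. Proposition 1(B) now gives

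$$\operatorname{rank}^{\mathbb R}_\varepsilon(\mathcal N)\ge\operatorname{rank}^{\mathbb R}_{\varepsilon'}\mathcal T(n+1,2n+1)\ge cn\ge\frac{ck}{1+\sigma}.\qquad\square$$
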